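\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}

\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\X{{\mathcal X}}
\def\bZ{{\mathbf Z}}
\def\eps{\varepsilon}
\def\dens{\underline{\mathrm{dens}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{On the converse contraction principle for ergodic iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stability of an iteration with a stationary and ergodic driving sequence is usually derived from a contraction condition. We prove a converse for continuous maps, without assumptions on moments, mixing or rates. An iteration approaches a stationary solution, uniformly on bounded sets and outside a set of times of density zero, if and only if a stationary change of coordinates turns it into a fixed linear contraction. This is also equivalent to the convergence of the negative iteration in the same sense, and it follows from a much weaker recurrence condition. Stable iterations of orientation preserving homeomorphisms of $\R^d$ with non-periodic input are all conjugate to $x\mapsto x/2$. Applications are given to generalized autoregression and to the Langevin iteration. We also settle a conjecture of Gy\"orfi, Lovas and R\'asonyi on Spitzer's criterion for queues: it is true when the increments have a well-defined mean, and false in general.
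\end{abstract}

\section{Introduction}

Let $\X\subset\R^d$ be a closed set containing $0$, and let $\bZ=\{Z_i\}_{-\infty}^{\infty}$ be a stationary and ergodic sequence in a Polish space. For a measurable $\X$-valued function $F$, continuous in its first argument, consider the iteration
\begin{equation}\label{it}
X_0(v)=v\in\X,\qquad X_{n+1}(v)=F(X_n(v),Z_{n+1}).
\end{equation}
Put $F_n=F(\cdot,Z_n)$ and $F_{i,j}=F_j\circ\dots\circ F_{i+1}$ for $i\le j$. Then $X_n(v)=F_{0,n}(v)$ is the \emph{forward iteration}, while $F_{-n,0}(v)$ is the \emph{negative iteration}.

Gy\"orfi, Lovas and R\'asonyi \cite{GLR} call \eqref{it} \emph{strongly stable} if some random initial value $V^*$ makes it stationary and ergodic, and $X_n(V)-X_n(V^*)\to0$ almost surely (a.s.) for every random $V$. Following Elton \cite{Elt} and Diaconis and Freedman \cite{DF}, they obtain this property from contraction on average, by showing that the negative iteration converges. We ask whether this method misses any stable iteration. Does the negative iteration of a stable system have to converge, and does there have to be a contraction behind it?

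For a single map, converses of the contraction principle are due to Bessaga \cite{Bes} and Meyers \cite{Mey}; see Gr\"une, Sontag and Wirth \cite{GSW} for changes of coordinates in differential equations. In the random case there is an additional difficulty: forward attraction, attraction under the negative iteration and attraction in probability are different properties, see Scheutzow \cite{Sch} and Crauel, Dimitroff and Scheutzow \cite{CDS}. Arnold and Schmalfuss \cite{AS} constructed Lyapunov functions for random sets that are assumed to be both attracting and Lyapunov stable. For independent maps, Gelfert and Salcedo \cite{GS} gave conditions for contraction on average after a deterministic change of metric. The random linearization theorem of Wanner \cite{Wan} and the classification of linear iterations by Cong \cite{Con} assume non-zero Lyapunov exponents.

We show that both questions have a positive answer once sets of times of density zero are neglected. For a set $N$ of positive integers write
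\[
\dens\,N=\liminf_{n\to\infty}|N\cap[1,n]|/n .
\]
We say that $a_n\to0$ \emph{in density} if $\dens\{n:|a_n|\le\eps\}=1$ for all $\eps>0$. With $T$ denoting the shift, a sequence of random variables, maps or sets will be called \emph{stationary} if it has the form $U_n=U(T^n\bZ)$ with $U$ measurable. A \emph{stationary solution} is such a sequence satisfying $X^*_n=F_n(X^*_{n-1})$. Put $B_r=\{x\in\X:|x|\le r\}$.

\begin{defin}\label{def}
The iteration \eqref{it} is called stable in density if it has a stationary solution $\{X_n^*\}$ such that a.s., for every $r$,
\[
\sup_{v\in B_r}|X_n(v)-X_n^*|\to0\quad\mbox{in density.}
\]
\end{defin}

Strong stability implies this property whenever the convergence is uniform on bounded sets, as it is under the contraction conditions of \cite{DF,Elt,GLR}. The two notions coincide for integer valued iterations, for non-expansive maps, and for autoregressions with logarithmic moments. Remark \ref{needed} shows that, in general, a characterization by contraction needs both the uniformity and the exceptional times.

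The converse contraction principle is proved in Section \ref{s2}. In Section \ref{s3} we classify the stable iterations of homeomorphisms. Sections \ref{s4}, \ref{s5} and \ref{s6} deal with generalized autoregression, with the conjecture of \cite{GLR} on the Lindley process, and with the Langevin iteration.

\section{Stable ergodic function systems}\label{s2}

For positive integers $M$ and $r$ we measure how often $B_r$ is mapped into $B_M$:
\[
\alpha^+_M=\inf_r\dens\{n:F_{0,n}(B_r)\subset B_M\},\qquad
\alpha^-_M=\inf_r\dens\{n:F_{-n,0}(B_r)\subset B_M\}.
\]
Set $\alpha^\pm=\sup_M\alpha_M^\pm$. Since $F_1$ maps every ball into a ball, we have $\alpha_M^+\ge\alpha_M^+\circ T$ and $\alpha^-\circ T\ge\alpha^-$. By ergodicity, $\alpha_M^+$, $\alpha^+$ and $\alpha^-$ are a.s.\ constant.

\begin{theorem}\label{main}
The following statements are equivalent.
\begin{itemize}
\item[(a)] At least one of $\alpha^+$, $\alpha^-$ is positive, and
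\begin{equation}\label{sync}
\inf_{r,\eps>0}\ \sup_n\ \PROB\{\diam F_{0,n}(B_r)\le\eps\}>0.
\end{equation}
\item[(b)] The iteration is stable in density.
\item[(c)] There is a random vector $V^*$ such that a.s., for every $r$,
\[
\sup_{v\in B_r}|F_{-n,0}(v)-V^*|\to0\quad\mbox{in density.}
\]
\item[(d)] There are a stationary solution and stationary complete metrics $\varrho_n$, inducing the topology of $\X$, such that a.s.
\[
\varrho_n(F_n(x),F_n(y))\le\tfrac12\varrho_{n-1}(x,y),\qquad x,y\in\X .
\]
\item[(e)] There are stationary homeomorphisms $h_n$ of $\X$ onto closed subsets of $\ell^2$, and a non-random linear operator $L$ on $\ell^2$ with $\|L\|\le1/2$, such that a.s.
\[
h_n\circ F_n=L\circ h_{n-1}.
\]
\end{itemize}
In this case the stationary solution is unique, and $F_{-n,0}(v)\to X_0^*=V^*$ in probability.
\end{theorem}

Observe that (a) does not mention a stationary solution, and that it asks only for positive frequencies and probabilities.

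The main step is to find a stationary set of times along which a fixed ball is mapped into itself. A random set $G\subset\Z$ is called stationary if its indicator sequence is. By the ergodic theorem it has density $\PROB\{0\in G\}$ in both directions. A \emph{stationary order} is a random transitive relation $\prec$ on $\Z$ such that $i\prec j$ implies $i<j$, and $\{i:i\prec i+n\}$ is stationary for each $n$. A \emph{chain} is a two-sided sequence $\dots\prec i_{-1}\prec i_0\prec i_1\prec\cdots$. The counting in the next proof is related to Schnirelmann's argument for sumsets \cite{Schn}.

\begin{lemma}\label{chain}
Let $\prec$ be a stationary order, let $0<t<1$, and let $W$ be a stationary set with $\PROB\{0\in W\}>1-t$. Assume that $\dens\{n:i\prec i+n\}>t$ for every $i\in W$. Then there are non-empty stationary sets $C\subset G\subset W$ such that
\begin{itemize}
\item[(i)] $\PROB\{0\in G\}>1-t$, and every $i\in G$ satisfies $i\prec j$ for some $j\in C$,
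\item[(ii)] $C$ is a union of finitely many chains.
\end{itemize}
\end{lemma}

\begin{proof}
For $m\ge1$ put
\[
G=\bigl\{i\in W:\ |\{l\in[1,n]:i\prec i+l\}|\ge tn\mbox{ for all }n\ge m\bigr\}.
\]
These sets increase to $W$, so we can fix $m$ such that $\beta=\PROB\{0\notin G\}<t$. The complement of $G$ has density $\beta$, hence $\sigma(i)=\min\{j\in G:i\prec j\}$ exists for all $i\in G$. Every $j<\sigma(i)$ with $i\prec j$ lies outside $G$. Therefore
\begin{equation}\label{gap}
|(i,\sigma(i)]\setminus G|\ge t(\sigma(i)-i-m),
\end{equation}
where intervals consist of integers. Indeed, if $\sigma(i)-i>m$ we use the definition of $G$ with $n=\sigma(i)-i-1$, and otherwise the right hand side is not positive.

Summing \eqref{gap} along the path $i_k=\sigma^k(i)$ gives $|(i,i_k]\setminus G|\ge t(i_k-i-km)$. After division by $i_k-i$ the left hand side tends to $\beta$, so
\[
\liminf_{k\to\infty}\frac{k}{i_k-i}\ge\delta:=\frac{1-\beta/t}{m}>0 .
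\]
Thus every path has lower density at least $\delta$.

The stationary sets $\sigma^k(G)$ decrease to a stationary set $C$, and $\sigma(C)\subset C$. If a path avoided $C$, then $\sigma^k(G)\setminus C$ would have density at least $\delta$ for all $k$. This is impossible, since $\PROB\{0\in\sigma^k(G)\setminus C\}\to0$. So every path enters $C$ and stays there, which proves (i).

By stationarity, for each stationary $A\subset G$,
\begin{equation}\label{mt}
\EXP|A\cap\sigma^{-1}(0)|=\sum_{n\ge1}\PROB\{0\in A,\ \sigma(0)=n\}=\PROB\{0\in A\}.
\end{equation}
With $A=G$ we see that every point has finitely many preimages. For $j\in C$ the finite sets $\sigma^{-1}(j)\cap\sigma^k(G)$ are non-empty and decreasing, so $j$ has a preimage in $C$. By \eqref{mt} with $A=C$ it has exactly one. Hence $\sigma$ is a bijection of $C$, and its orbits are disjoint chains. There are at most $1/\delta$ of them.
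\end{proof}

The lemma yields a zero--one law, valid for every iteration \eqref{it}. We write $K^\eps$ for the closed $\eps$-neighbourhood of $K$ in $\X$.

\begin{prop}\label{attr}
Either $\alpha^+=\alpha^-=0$ or $\alpha^+=\alpha^-=1$. In the second case there are stationary non-empty compact sets $K_n$ with $F_n(K_{n-1})=K_n$, and for all $r,\eps>0$ there are stationary positive integers $\tau_n$ such that
\begin{equation}\label{two}
F_{i,j}(B_r)\subset K_j^\eps\quad\mbox{whenever}\quad j-i\ge\tau_i+\tau_j .
\end{equation}
\end{prop}

\begin{proof}
For a given $M$, let $i\prec j$ mean that $i<j$ and $F_{i,j}(B_M)\subset B_M$. This is a stationary order. If $\alpha^+>0$, choose $M$ and $t$ with $\alpha_M^+>t>0$, and apply Lemma \ref{chain} with $W=\Z$. If $\alpha^->0$, put $t=\alpha^-/2$ and choose $M$ with $\PROB\{\alpha_M^->t\}>1-t$. Then apply Lemma \ref{chain} in reversed time with $W=\{j:\alpha_M^-(T^j\bZ)>t\}$. In both cases we get a stationary set $C\subset W$ which is a finite union of chains.

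We claim that each of the events
\[
\Omega_r=\{F_{0,l}(B_r)\subset B_M\mbox{ for some }l\in C,\ l>0\}
\]
has probability one. In the first case the set $\{n:F_{0,n}(B_r)\subset B_M\}$ has lower density above $t$. It therefore meets $G$, and the claim follows from Lemma \ref{chain}(i). In the second case take any $j\in C$. Since $j\in W$, the set of $n$ with $T^{j-n}\bZ\in\Omega_r$ has lower density above $t$, so $\PROB\{\Omega_r\}>t$ by the ergodic theorem. The events $\Omega_r$ decrease to an event $\Omega_\infty$ of probability at least $t$. As $F_1$ maps balls into balls, $T^{-1}\Omega_\infty\subset\Omega_\infty$, and ergodicity proves the claim.

Now put
\[
K_{n,m}=\bigcup_{i\in C,\ i\le n-m}F_{i,n}(B_M),\qquad K_n=\bigcap_{m\ge1}K_{n,m}.
\]
Along a chain the sets $F_{i,n}(B_M)$ shrink as $i$ decreases. Hence $K_{n,m}$ is a finite union of non-empty compact sets. It decreases in $m$, and $F_n(K_{n-1,m})=K_{n,m+1}$. By compactness, $K_n\ne\emptyset$ and $F_n(K_{n-1})=K_n$.

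Let $\tau_n$ be the least $m$ such that $K_{n,m}\subset K_n^\eps$ and $F_{n,l}(B_r)\subset B_M$ for some $l\in C\cap(n,n+m]$. It is finite by compactness and by the claim. If $j-i\ge\tau_i+\tau_j$, then the index $l$ belonging to $i$ satisfies $l\le j-\tau_j$, so
\[
F_{i,j}(B_r)\subset F_{l,j}(B_M)\subset K_{j,\tau_j}\subset K_j^\eps .
\]

Finally, $\{n:\tau_n\le m\}$ has density $\PROB\{\tau_0\le m\}$, which tends to one with $m$. Therefore
\begin{equation}\label{full}
\dens\{n:\tau_0+\tau_n\le n\}=\dens\{n:\tau_{-n}+\tau_0\le n\}=1 .
\end{equation}
Taking $\eps=1$, we get $\alpha_{M+1}^+\ge\PROB\{K_0\subset B_M\}$ for every $M$, and $\alpha^-_{M+1}=1$ on the event $\{K_0\subset B_M\}$. Thus $\alpha^+=\alpha^-=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}.]
Under (b) we have $\alpha^+_{M+1}\ge\PROB\{|X_0^*|\le M\}$, and under (c) we have $\alpha^-=1$. In both cases the Ces\`aro means of $\PROB\{\diam F_{0,n}(B_r)\le\eps\}$ tend to one, by stationarity and dominated convergence. So each of (b), (c) implies (a).

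Assume (a), and take the sets $K_n$ from Proposition \ref{attr}. Since $K_n=F_{0,n}(K_0)$ has the same law as $K_0$,
\[
\PROB\{\diam K_0\le\eps\}\ge\sup_n\PROB\{\diam F_{0,n}(B_r)\le\eps\}-\PROB\{K_0\not\subset B_r\}.
\]
Let $r\to\infty$ and then $\eps\to0$. By \eqref{sync}, $K_0$ is a single point with positive probability. In that event $K_1$ is a single point too, so by ergodicity $K_n=\{X_n^*\}$ a.s. Now \eqref{two} and \eqref{full} give (b) and (c), with $V^*=X_0^*$. Convergence in probability also follows from \eqref{two}. The distance between $X_n^*$ and another stationary solution is stationary and tends to $0$ in density, so it vanishes.

Next we deduce (e) from (a). The construction is a truncated version of Rota's shift model for linear operators \cite{Rot}. For positive integers $r,k$, let $\tau_n^{r,k}$ be the sequence in \eqref{two} for $\eps=1/k$. Choose $m_{r,k}$ with $\PROB\{\tau_0^{r,k}>m_{r,k}\}\le2^{-r-k}$, and put
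\[
G_k=\{n:\tau_n^{r,k}\le m_{r,k}\mbox{ for all }r\}.
\]
By the Borel--Cantelli lemma, every $n$ belongs to $G_k$ for all large $k$. Let $\psi_k(x)=(1-1/(k|x|))^+x$ and $\psi_k(0)=0$. This function is continuous, it vanishes for $|x|\le1/k$, and $|\psi_k(x)-x|\le1/k$. Define
\[
g_{n,k}(x)=\Bigl(2^m\,\mathbf 1_{\{n+m\in G_k\}}\,\psi_k\bigl(F_{n,n+m}(x)-X^*_{n+m}\bigr)\Bigr)_{m\ge0}.
\]
By \eqref{two}, all entries with $m\ge\tau_n^{r,k}+m_{r,k}$ vanish on $B_r$. Hence $g_{n,k}$ is a continuous map into a space of square summable sequences. Choose constants $c_k>0$ such that
\[
\PROB\Bigl\{c_k\sup_{x\in B_k}\|g_{0,k}(x)\|>2^{-k}\Bigr\}\le2^{-k},
\]
and put $h_n=(c_kg_{n,k})_{k\ge1}$. By the Borel--Cantelli lemma, $\sum_kc_k\|g_{n,k}\|$ converges uniformly on bounded sets. So $h_n$ maps $\X$ continuously into the space of square summable arrays $(y_{k,m})$, which we identify with $\ell^2$. With $(Ly)_{k,m}=y_{k,m+1}/2$, the definition gives $h_n\circ F_n=L\circ h_{n-1}$. The entries with $m=0$ show that, for all $k$ with $n\in G_k$,
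\[
\|h_n(x)-h_n(y)\|\ge c_k(|x-y|-2/k),\qquad x,y\in\X .
\]
Thus $h_n$ is injective and its inverse is uniformly continuous. Since $\X$ is complete, the range of $h_n$ is closed, and (e) holds.

Assume (e), and put $\varrho_n(x,y)=\|h_n(x)-h_n(y)\|$. These metrics have the properties required in (d). Moreover,
\[
\|h_0(F_{-n,0}(0))\|\le2^{-n}\|h_{-n}(0)\|\to0
\]
in probability. So the closed set $h_0(\X)$ contains $0$ a.s., and $X_n^*=h_n^{-1}(0)$ is a stationary solution.

Finally, assume (d). For $\eps>0$ the sequence
\[
\eta_n=\inf\{\varrho_n(x,X_n^*):x\in\X,\ |x-X_n^*|>\eps\}
\]
is stationary and strictly positive, and $R=\sup_{v\in B_r}\varrho_0(v,X_0^*)$ is finite. Hence $2^{-n}R<\eta_n$ on a set of density one. On this set $|X_n(v)-X_n^*|\le\eps$ for all $v\in B_r$, which is (b).
\end{proof}

\begin{corollary}\label{strong}
If the iteration is strongly stable and the convergence is uniform on bounded sets, then (a)--(e) hold. If $\X\subset\Z^d$, or if every $F_n$ is non-expansive, then (a)--(e) are equivalent to strong stability.
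\end{corollary}

\begin{proof}
The process $X_n(V^*)$ visits some ball with positive frequency, so uniform convergence implies (a). In the two special cases pointwise convergence is uniform on bounded sets, by finiteness and by equicontinuity, respectively. Conversely, (b) gives $\liminf_n|X_n(v)-X_n^*|=0$ for all $v$. In the first case the two trajectories then meet, and in the second their distance is non-increasing.
\end{proof}

The next criterion involves only distributions. Its series has the form introduced by Spitzer \cite{Spi} for random walks. Remark \ref{sharp} shows that it is best possible.

\begin{corollary}\label{series}
Assume that the laws of $X_n(0)$ are tight, and that for all $r,\eps>0$,
\[
\sum_{n\ge1}\frac1n\PROB\{\diam F_{0,n}(B_r)>\eps\}<\infty .
\]
Then (a)--(e) hold.
\end{corollary}

\begin{proof}
The series remains a.s.\ finite when the probabilities are replaced by indicators. By Kronecker's lemma, $\diam F_{0,n}(B_r)\to0$ in density a.s. For $m\ge n$,
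\[
\PROB\{|F_{-m,0}(0)-F_{-n,0}(0)|>\eps\}\le\sup_k\PROB\{|X_k(0)|>r\}+\PROB\{\diam F_{0,n}(B_r)>\eps\}.
\]
The right hand side can be made arbitrarily small by choosing first $r$ and then $n$. So $F_{-m,0}(0)$ converges in probability, and by continuity its limit defines a stationary solution. Taking $r\ge|X_0^*|$ we get (b).
\end{proof}

\begin{remark}\label{needed}
Let $\xi_n\ge0$ be independent and identically distributed (i.i.d.) with infinite mean, and let $F_n(x)=\frac12e^{\xi_n-\xi_{n-1}}x$. The coordinates $h_n(x)=e^{-\xi_n}x$ turn $F_n$ into $x\mapsto x/2$, but $\limsup_nX_n(1)=\infty$ a.s. Thus the exceptional times in Definition \ref{def} are needed. Uniformity is needed even for a single map. All orbits of $x\mapsto x+1$ on the circle $\R\cup\{\infty\}$ tend to $\infty$, but the map is onto, so \eqref{sync} fails.
\end{remark}

\section{Invertible function systems}\label{s3}

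In this section $\X=\R^d$ and every $F_n$ is a homeomorphism of $\R^d$. We show that the linearization can then be carried out in $\R^d$ itself. Two iterations with the same driving sequence are \emph{conjugate} if $h_n\circ F_n=F'_n\circ h_{n-1}$ for some stationary homeomorphisms $h_n$ of $\R^d$. Let $e_n=1$ if $F_n$ preserves orientation and $e_n=-1$ otherwise, and put
\[
L_n(x_1,\dots,x_d)=\tfrac12(e_nx_1,x_2,\dots,x_d).
\]

\begin{theorem}\label{lin}
Assume that $\bZ$ is not periodic. Then the iteration is stable in density if and only if it is conjugate to $\{L_n\}$. Two iterations that are stable in density are conjugate if and only if $e_ne_n'=s_ns_{n-1}$ for some stationary signs $s_n$.
\end{theorem}

In particular, up to conjugacy, $x\mapsto x/2$ is the only stable iteration of orientation preserving homeomorphisms. For linear maps with non-zero Lyapunov exponents, the orientation invariant was found by Cong \cite{Con}. A periodic driving sequence can be made non-periodic by appending an independent i.i.d.\ coordinate.

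We use the stable homeomorphism theorem: \emph{every orientation preserving homeomorphism of $\R^d$ is a finite composition of homeomorphisms, each of which is the identity on some non-empty open set.} It is classical for $d\le3$, and it is due to Kirby \cite{Kir} for $d\ge5$ and to Quinn \cite{Qui} for $d=4$. The following consequence is standard.

\begin{lemma}\label{top}
Let $g$ be an orientation preserving homeomorphism of $\R^d$, and let $K$ be a compact set with $K\cup g(K)\subset B_{1/2}$. Then some homeomorphism $u$ of $\R^d$ satisfies $u=g$ on $K$, and $u(x)=x$ for $|x|\ge1$.
\end{lemma}

\begin{proof}
Consider the homeomorphisms that agree on each compact set with some compactly supported homeomorphism. This class is closed under composition. It contains every $f$ that is the identity on an open ball $U$. Indeed, given a compact set $K'$, take a compactly supported homeomorphism $s$ with $s(K')\subset U$. Then $f\circ s^{-1}\circ f^{-1}\circ s$ has compact support and equals $f$ on $K'$.

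Hence $g$ agrees on $K$ with a homeomorphism $\tilde g$ that is the identity outside some $B_R$, $R\ge1$. Let $p$ be a radial homeomorphism that is the identity on $B_{1/2}$ and maps $B_R$ onto $B_1$. Take $u=p\circ\tilde g\circ p^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lin}.]
A conjugacy to $\{L_n\}$ gives (d) of Theorem \ref{main}, with $\varrho_n(x,y)=|h_n(x)-h_n(y)|$ and $X_n^*=h_n^{-1}(0)$.

Conversely, let the iteration be stable in density. Replacing $F_n(x)$ by $F_n(x+X^*_{n-1})-X_n^*$, which is driven by $\{T^n\bZ\}$, we may assume that $X_n^*=0$. Let $\tau_n^r$ be the sequence in \eqref{two} for $\eps=1/(2r)$. Choose integers $m_r$ so large that the set $G=\{n:\tau_n^r\le m_r\mbox{ for }r=1,2,\dots\}$ has positive density. Then
\begin{equation}\label{unif}
F_{i,j}(B_r)\subset B_{1/(2r)}\quad\mbox{if}\quad i,j\in G,\ \ j-i\ge2m_r .
\end{equation}
Since $T$ is aperiodic, every event of positive probability contains an event $A$ of positive probability such that $A,TA,\dots,T^{2m_1}A$ are disjoint. So there is a non-empty stationary set $C\subset G$ whose gaps are at least $2m_1$. For $j\in C$ let $j'$ be the preceding element of $C$. Define $L_{i,j}$ in the same way as $F_{i,j}$, and for $j<i$ put $F_{i,j}=F_{j,i}^{-1}$ and $L_{i,j}=L_{j,i}^{-1}$.

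For $j\in C$ the map $g=L_{j',j}\circ F_{j',j}^{-1}$ preserves orientation. Both $K=F_{j',j}(B_1)$ and $g(K)$ lie in $B_{1/2}$. By Lemma \ref{top} there is a homeomorphism $u_j$ with
\begin{equation}\label{u}
u_j\circ F_{j',j}=L_{j',j}\ \mbox{ on }B_1,\qquad u_j(x)=x\ \mbox{ for }|x|\ge1 .
\end{equation}
These are closed conditions in the Polish group of homeomorphisms of $\R^d$. By the Jankov--von Neumann selection theorem \cite[Theorem 18.1]{Kec}, $u_j$ can be taken to be a fixed universally measurable function of $(F_{j',j},L_{j',j})$.

Fix $n\in\Z$, and for $j\in C$ put
\[
D_j=F_{n,j}^{-1}(B_1),\qquad \tilde D_j=L_{n,j}^{-1}(B_1)=B_{2^{j-n}},\qquad \phi_{n,j}=L_{n,j}^{-1}\circ u_j\circ F_{n,j}.
\]
The sets $D_j$ are compact neighbourhoods of $0$, and $D_{j'}\subset\inte D_j$. Fix any $i\in C$ and write $D_j=F_{i,n}(F_{j,i}(B_1))$. Then \eqref{unif} shows that $D_j$ shrinks to $\{0\}$ as $j\to-\infty$ and exhausts $\R^d$ as $j\to\infty$. Thus the shells $D_j\setminus\inte D_{j'}$ form a locally finite closed cover of $\R^d\setminus\{0\}$.

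By \eqref{u},
\[
\phi_{n,j}=L_{n,j}^{-1}\circ F_{n,j}\ \mbox{ outside }\inte D_j,\qquad
\phi_{n,j}=L_{n,j'}^{-1}\circ F_{n,j'}\ \mbox{ on }D_{j'} .
\]
So $\phi_{n,j}$ maps the shell $D_j\setminus\inte D_{j'}$ homeomorphically onto $\tilde D_j\setminus\inte\tilde D_{j'}$, and it agrees with $\phi_{n,j'}$ on the boundary of $D_{j'}$. Define $h_n=\phi_{n,j}$ on this shell, and $h_n(0)=0$. Then $h_n$ is a homeomorphism of $\R^d\setminus\{0\}$. Since $h_n(D_j)=\tilde D_j$, both $h_n$ and its inverse are also continuous at $0$.

The construction commutes with the shift, so $\{h_n\}$ is stationary. The map $F_n$ takes the shells of time $n-1$ onto those of time $n$, and $\phi_{n,j}\circ F_n=L_n\circ\phi_{n-1,j}$. Hence $h_n\circ F_n=L_n\circ h_{n-1}$.

If two iterations are conjugate, the orientations $s_n$ of the conjugating maps satisfy $e_ne_n'=s_ns_{n-1}$. Conversely, for such signs the maps $x\mapsto(s_nx_1,x_2,\dots,x_d)$ conjugate $\{L_n\}$ to $\{L_n'\}$.
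\end{proof}

\begin{remark}
The stationary solution is a function of the past, but the conjugacy may have to depend on the future. Let $F_n(x)=2^{-Z_n}x$ on $\R$, with $Z_n$ i.i.d.\ uniform on $\{1,2\}$, and let $S_n=Z_1+\dots+Z_n$. Then $\log_2|h_0(2^{S_n})|-n=\log_2|h_n(1)|$ has a law that does not depend on $n$. If $h_0$ were a function of the past, the total variation distance between $(h_0,S_n)$ and $(h_0,S_{n+1})$ would tend to $0$. That law would then be invariant under translation by $1$, which is impossible.
\end{remark}

\section{Generalized autoregression}\label{s4}

Consider the recursion
\begin{equation}\label{ar}
X_{n+1}=A_{n+1}X_n+b_{n+1}
\end{equation}
in $\R^d$, where $\{(A_n,b_n)\}$ is stationary and ergodic. If $\EXP\log^+\|A_0\|<\infty$, then by Furstenberg and Kesten \cite{FK}, $\frac1n\log\|A_n\cdots A_1\|$ tends a.s.\ to the Lyapunov exponent $\gamma\in[-\infty,\infty)$. If also $\EXP\log^+|b_0|<\infty$ and $\gamma<0$, then \eqref{ar} is strongly stable, see Brandt \cite{Bra} and Bougerol and Picard \cite{BP}. It is also shown in \cite{BP} that $A_n\cdots A_1\to0$ a.s.\ forces $\gamma<0$; the scalar case goes back to Kesten \cite{Kes}. Proposition \ref{attr} gives this conclusion from much less.

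\begin{prop}\label{auto}
If $\alpha^+>0$ for \eqref{ar}, then a.s.
\begin{equation}\label{neg}
\liminf_{n\to\infty}\frac1n\log\|A_n\cdots A_1\|<0 .
\end{equation}
If $\EXP\log^+\|A_0\|$ and $\EXP\log^+|b_0|$ are finite, then $\alpha^+>0$, stability in density, strong stability and $\gamma<0$ are equivalent.
\end{prop}

\begin{proof}
Choose $M$ with $\PROB\{K_0\subset B_M\}>0$, and use \eqref{two} with $r=2M+2$ and $\eps=1$. For large $m$ the set $G=\{n:K_n\subset B_M,\ \tau_n\le m\}$ has positive density. If $i,j\in G$ and $j-i\ge2m$, then $F_{i,j}(B_{2M+2})\subset B_{M+1}$, and so $\|A_j\cdots A_{i+1}\|\le1/2$. Taking every $2m$-th positive element of $G$ gives \eqref{neg}.

Under the moment conditions, \eqref{neg} means $\gamma<0$, which implies strong stability. For affine maps the convergence is uniform on bounded sets, so strong stability implies stability in density by Corollary \ref{strong}. The latter implies $\alpha^+=1$.
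\end{proof}

Spitzer's series also gives an explicit bound for the exponent. The proof is a randomized form of the binary search test for monotonicity of Erg\"un et al.\ \cite{EKKRV}.

\begin{prop}\label{ineq}
If $\EXP\log^+\|A_0\|<\infty$, then for every $c>0$,
\[
\gamma\le-c\,\exp\Bigl(-2\sum_{n\ge1}\frac1n\PROB\{\log\|A_n\cdots A_1\|>-c\}\Bigr),
\]
provided that the series converges. The factor $2$ cannot be replaced by a smaller one, even for $d=1$.
\end{prop}

\begin{proof}
Denote the series by $\Sigma$. Let $i\prec j$ mean that $i<j$ and $\|A_j\cdots A_{i+1}\|\le e^{-c}$. Take i.i.d.\ uniform variables $U_i$, independent of $\bZ$. Call $l\ne i$ a \emph{record} of $i$ if $U_l$ is the smallest value on the closed interval between $i$ and $l$. Let $C$ be the set of those $i$ that are $\prec$-comparable with all their records. If $i<j$ are in $C$, then the position of the minimum of $U$ on $[i,j]$ is, for each of $i$ and $j$, either that point or one of its records. Hence $i\prec j$. The pair $(\bZ,U)$ is ergodic, so $\gamma\le-c\,\PROB\{0\in C\}$ whenever this probability is positive.

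The events that $n$ is a record of $0$, for $n\ge1$, are independent and have probabilities $1/(n+1)$. So, given $\bZ$, all positive records of $0$ are comparable with $0$ with probability
\[
\prod_{n\ge1:\,0\not\prec n}\frac n{n+1}\ge\exp\Bigl(-\sum_{n\ge1}\frac1n\mathbf 1_{\{0\not\prec n\}}\Bigr).
\]
The analogous bound holds for the negative records. Given $\bZ$ and $U_0$ the two events are independent, and both conditional probabilities are non-increasing in $U_0$. They are therefore positively correlated given $\bZ$. Jensen's inequality yields $\PROB\{0\in C\}\ge e^{-2\Sigma}$.

For sharpness, let $Q$ be a multiple of $k$, and put $s(n)=-(n\bmod k)-k\lfloor n/Q\rfloor$. With $\nu$ uniform on $\{0,\dots,Q-1\}$, let $\log A_n=s(\nu+n)-s(\nu+n-1)$ and $c=1$. Then $\gamma=-k/Q$. The event $s(\nu+n)-s(\nu)>-1$ requires $n<Q$ and $(\nu+n)\bmod k\le\nu\bmod k$. The last inequality has probability $l/k$ if $n\equiv l\pmod k$, $1\le l\le k$. So $\Sigma\le\frac{k+1}{2k}\log Q+O(1)$ as $Q\to\infty$, and an admissible factor is at least $2k/(k+1)$ for every $k$.
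\end{proof}

\section{Lindley process}\label{s5}

For a real valued driving sequence put $S_n=Z_1+\dots+Z_n$, $S_0=0$, and consider the waiting time recursion
\[
X_{n+1}=(X_n+Z_{n+1})^+
\]
on $[0,\infty)$. It is strongly stable if $\EXP Z_1<0$, see Loynes \cite{Loy} and Gy\"orfi and Morvai \cite{GM}. For i.i.d.\ increments a stationary solution exists if and only if
\begin{equation}\label{spitzer}
\sum_{n\ge1}\frac1n\PROB\{S_n>0\}<\infty ,
\end{equation}
see \cite{Spi} and \cite[Theorem 4.1]{DF}. In \cite[Section 4]{GLR} it is conjectured that \eqref{spitzer} remains sufficient for ergodic increments. Alsmeyer and Buckmann \cite{AB} studied this series for increments modulated by a countable Markov chain, and found that several of the i.i.d.\ equivalences fail there. The example in (ii) below is in the spirit of theirs.

\begin{theorem}\label{queue}
\begin{itemize}
\item[(i)] Assume \eqref{spitzer}, $\PROB\{Z_1\ne0\}>0$, and that $\EXP Z_1^+$ or $\EXP Z_1^-$ is finite. Then $\EXP Z_1<0$, and the Lindley process is strongly stable.
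\item[(ii)] There is a $1$-dependent sequence, with $\EXP|Z_1|^q<\infty$ for all $0<q<1$, that satisfies \eqref{spitzer} although $X_n(0)\to\infty$ in probability.
\item[(iii)] Let $1\ge p_n\downarrow0$ and $\sum_np_n/n=\infty$. There is a stationary and ergodic sequence with $Z_1\ge-1$ and $\EXP Z_1=0$ such that, for each $c$, we have $\PROB\{S_n>-c\}\le p_n$ for all large $n$. Its Lindley recursion has no stationary solution.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By \eqref{spitzer} and Kronecker's lemma, a.s.\ the set $\{n:S_n\le S_i\}$ has density one for every $i\ge0$. In particular, $I=\inf_{n\ge i}S_n$ does not depend on $i$, and $\{I>-\infty\}$ is an invariant event. If $I$ were finite, the stationary sequence $S_n-I=\sup_{m\ge n}(S_n-S_m)$ would tend to $0$ in density. It would then vanish, giving $Z_1=0$ a.s. Hence $I=-\infty$, and $e^{S_n}\to0$ in density. So the autoregression $x\mapsto e^{Z_n}x$ has $\alpha^+=1$, and $\liminf_nS_n/n<0$ by \eqref{neg}. The ergodic theorem gives $\EXP Z_1<0$.

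(ii) Let $\xi_n\ge0$ be i.i.d.\ with $\PROB\{\xi_0>x\}=1/(1+x)$, and put $Z_n=\xi_{n-1}-\xi_n-1$. Then $\PROB\{S_n>0\}\le\PROB\{\xi_0>n\}$, so \eqref{spitzer} holds. The negative iteration $F_{-n,0}(0)$ is non-decreasing in $n$, and it is at least $\xi_{-n}-\xi_0-n$. By the Borel--Cantelli lemma, $\xi_{-n}>2n$ infinitely often. So $F_{-n,0}(0)\to\infty$ a.s., and this variable has the same law as $X_n(0)$.

(iii) For $k\ge0$ let $\eps_k$ be the largest integer power of $2$ not exceeding $p_{2^{k+3}}/16$. This sequence is non-increasing and $\sum_k\eps_k=\infty$. Put $w_k=\prod_{l<k}(1-\eps_l)$ and $Q_k=2^k/\eps_k$. Then $w_k\to0$ and $\sum_{l\ge k}\eps_lw_l=w_k$. Let $\nu$ be a uniformly distributed $2$-adic integer, and set
\[
Z_n=-1+\sum_{l\ge0}2^lw_l\,\mathbf 1_{\{Q_l\text{ divides }\nu+n\}} .
\]
Adding $1$ is an ergodic map of the $2$-adic integers, so this sequence is stationary and ergodic. Its mean is $-1+\sum_l\eps_lw_l=0$. If $N_{l,n}$ is the number of multiples of $Q_l$ among $\nu+1,\dots,\nu+n$, then
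\[
S_n=\sum_{l\ge0}2^lw_l\,(N_{l,n}-n/Q_l),\qquad N_{l,n}-n/Q_l\le1 .
\]
Let $2^{k+2}\le n<2^{k+3}$. The probability that $N_{l,n}>0$ for some $l\ge k$ is at most $n\sum_{l\ge k}1/Q_l\le16\eps_k\le p_n$. The sequence $2^lw_l$ grows by a factor of at least $3/2$ in each step. So outside this event
\[
S_n\le\sum_{l<k}2^lw_l-nw_k\le-2^{k+1}w_k ,
\]
and the right hand side tends to $-\infty$.

For a stationary solution, $X_n^*-X_{n-1}^*-Z_n$ would be stationary and non-negative, with averages tending to $0$ in probability. It would therefore vanish, and $S_n=X_n^*-X_0^*$ would be tight. This contradicts $S_n\to-\infty$ in probability.
\end{proof}

\begin{remark}\label{sharp}
Take the sequence in (iii) and $F_n(x)=e^{Z_n}x$. Then $X_n(0)=0$, and for all $r,\eps>0$ we have $\PROB\{\diam F_{0,n}(B_r)>\eps\}\le p_n$ for large $n$. Since $\gamma=0$, this iteration is not stable in density, by Proposition \ref{auto}. Thus, for tight iterations, a rate $p_n\downarrow0$ of convergence in probability guarantees a contracting metric if and only if $\sum_np_n/n<\infty$.
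\end{remark}

\section{The Langevin iteration}\label{s6}

Consider the iteration
\begin{equation}\label{lang}
X_{n+1}=X_n-\lambda H(X_n,Y_n)+\sqrt{2\lambda}\,N_{n+1}
\end{equation}
in $\R^d$, where $Z_{n+1}=(Y_n,N_{n+1})$ is stationary, ergodic and not periodic. In \cite{GLR} it is treated under strong convexity. Here we assume that $H(\cdot,y)$ is Lipschitz continuous with a constant $\Lambda$, and that
\[
\langle H(x,y),x\rangle\ge a|x|^2-b(y)
\]
with $a>0$ and a measurable $b\ge0$. We also assume that $\log^+b(Y_0)$, $\log^+|H(0,Y_0)|$ and $\log^+|N_0|$ are integrable.

\begin{corollary}\label{lc}
For $0<\lambda<a/\Lambda^2$, the iteration \eqref{lang} is conjugate to $x\mapsto x/2$ if and only if \eqref{sync} holds. For $d=1$ this is the case whenever $X_n(v)$ has a limit law that does not depend on $v$.
\end{corollary}

\begin{proof}
The assumptions force $a\le\Lambda$, so $\lambda\Lambda<1$. Hence $F_n$ is the identity plus a contraction, and so it is an orientation preserving homeomorphism. With $\rho^2=1-2\lambda a+2\lambda^2\Lambda^2<1$,
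\[
|x-\lambda H(x,y)|^2\le\rho^2|x|^2+2\lambda b(y)+2\lambda^2|H(0,y)|^2 .
\]
Thus $|F_n(x)|\le\rho|x|+\kappa_n$, with $\kappa_n$ stationary and $\EXP\log^+\kappa_0<\infty$. It follows that $|F_{-n,0}(x)|\le\rho^n|x|+\sum_{l\ge0}\rho^l\kappa_{-l}$, where the series converges a.s. So $\alpha^-=1$, and the first statement follows from Theorems \ref{main} and \ref{lin}.

For $d=1$ we have $F_{0,n}(B_r)=[X_n(-r),X_n(r)]$. If the endpoints have the same limit law, then they are tight, and the non-negative variable $\arctan X_n(r)-\arctan X_n(-r)$ has expectation tending to $0$. So the length of the interval tends to $0$ in probability.
\end{proof}

\begin{remark}
Limit laws for \eqref{lang} with dependent data and without convexity were obtained by R\'asonyi and Tikosi \cite{RT}. Topological equivalence for the scalar pitchfork equation with additive white noise was studied by Callaway et al.\ \cite{CDLR}. For $d\ge2$, Corollary \ref{lc} reduces the existence of a conjugacy to \eqref{sync}, but it does not decide which functions $H$ satisfy this condition.
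\end{remark}

\end{document}
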